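\documentclass[a4paper]{article}

\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\Th{\mathcal T}
\newcommand\LK{\ensuremath{\mathsf{LK}(\Th)}}
\newcommand\LKo{\ensuremath{\mathsf{LK}^{\circ}(\Th)}}
\newcommand\cut{\mathsf{cut}}
\newcommand\lit{\mathsf{lit}}
\newcommand\non[1]{#1^{\perp}}
\newcommand\andP{\mathbin{\wedge^{+}}}
\newcommand\andN{\mathbin{\wedge^{-}}}
\newcommand\orP{\mathbin{\vee^{+}}}
\newcommand\orN{\mathbin{\vee^{-}}}
\newcommand\rn[1]{\ensuremath{(\mathsf{#1})}}
\newcommand\rul[3]{\dfrac{#2}{#3}\,{\scriptstyle #1}}

\begin{document}

\title{Cut-elimination with procedure calls:\\ a correction and a short proof}
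\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the calculus \LK\ of Farooque and Lengrand~\cite{FL12}, which adds calls to a decision procedure $\Th$ to the focused calculus $\mathsf{LKF}$~\cite{LM09}. Its cut-elimination theorem is false as stated: seven of the nine cut rules fail when $\Th$ decides the order of the rationals.

One short countermodel construction proves two corrected statements. If a call sees only the positive literals of the context, as in the later report~\cite{FGL13}, then all nine rules are admissible under the original assumptions on $\Th$. In the unmodified calculus, we determine exactly when each rule is admissible: two always are, six (including the ordinary cut) are admissible if and only if $\Th$ is convex, and the last requires a stronger condition.
\end{abstract}

\tableofcontents

\section{The sequent calculi \LK\ and \LKo}

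We recall the system \LK\ of~\cite{FL12}, together with a variant \LKo\ that differs from it only in the literals passed to the procedure.

\begin{definition}[Formulae and negation]
Fix a first-order language with infinitely many variables. Of each complementary pair of literals $l,\non l$, one is \emph{positive} and the other \emph{negative}; the choice depends only on the predicate symbol. The letters $p,q$ always denote positive literals.
\[
\begin{array}{ll}
\text{Positive formulae} & P ::= p \mid A\andP B \mid A\orP B \mid \exists x A\\
\text{Negative formulae} & N ::= \non p \mid A\andN B \mid A\orN B \mid \forall x A
\end{array}
\]
Here $A,B$ are formulae of either polarity, taken up to renaming of bound variables. The negation $\non A$ is obtained by complementing the literals and exchanging $\andP$ with $\orN$, $\orP$ with $\andN$, and $\exists$ with $\forall$. The \emph{size} of a formula counts its literals, connectives and quantifiers. Substitution preserves size and polarity.
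\end{definition}

\begin{definition}[\LK\ and \LKo]
A sequent is either \emph{focused}, $\Gamma\vdash[A]$, or \emph{unfocused}, $\Gamma\vdash\Delta$. Both $\Gamma$ and $\Delta$ are finite multisets of formulae, and the only positive formulae allowed in the \emph{context} $\Gamma$ are literals. A \emph{procedure} is a predicate $\Th$ on finite sets of literals, with $\Th(S)$ read as ``$S$ is reported unsatisfiable''. Commas denote unions.

Both calculi have the rules of Figure~\ref{fig:rules}.
\begin{itemize}
\item In \LK, $\lit(\Gamma)$ is the set of all literals that belong to $\Gamma$.
\item In \LKo, $\lit(\Gamma)$ is the set $\Gamma^+$ of positive literals that belong to $\Gamma$.
\end{itemize}
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline
\multicolumn{1}{|l|}{\textsf{Synchronous rules}\rule{0pt}{13pt}}\\[5pt]
\rul{(\andP)}{\Gamma\vdash[A]\quad\Gamma\vdash[B]}{\Gamma\vdash[A\andP B]}
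\qquad
\rul{(\orP)}{\Gamma\vdash[A_i]}{\Gamma\vdash[A_1\orP A_2]}
\qquad
\rul{(\exists)}{\Gamma\vdash[A\{t/x\}]}{\Gamma\vdash[\exists xA]}
\\[16pt]
\rul{\rn{Id}}{}{\Gamma,p\vdash[p]}
\qquad
\rul{\rn{Call_1}}{\Th(\lit(\Gamma),\non p)}{\Gamma\vdash[p]}
\qquad
\rul{\rn{Release}}{\Gamma\vdash N}{\Gamma\vdash[N]}
\\[14pt]
\hline
\multicolumn{1}{|l|}{\textsf{Asynchronous rules}\rule{0pt}{13pt}}\\[5pt]
\rul{(\andN)}{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}{\Gamma\vdash A\andN B,\Delta}
\qquad
\rul{(\orN)}{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\orN B,\Delta}
\\[16pt]
\rul{(\forall),\ x\notin\mathsf{FV}(\Gamma,\Delta)}{\Gamma\vdash A,\Delta}{\Gamma\vdash\forall xA,\Delta}
\qquad
\rul{\rn{Store},\ A\text{ positive or a literal}}{\Gamma,\non A\vdash\Delta}{\Gamma\vdash A,\Delta}
\\[14pt]
\hline
\multicolumn{1}{|l|}{\textsf{Structural rules}\rule{0pt}{13pt}}\\[5pt]
\rul{\rn{Select}}{\Gamma,\non P\vdash[P]}{\Gamma,\non P\vdash{}}
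\qquad
\rul{\rn{Call_2}}{\Th(\lit(\Gamma))}{\Gamma\vdash{}}
\\[14pt]
\hline
\end{array}
\]
\caption{Systems \LK\ and \LKo}
\label{fig:rules}
\end{figure}

\begin{definition}[Cut rules]
The cut rules are the following, where each calculus uses its own meaning of $\lit$.
\[
\begin{array}{c}
\rul{\cut_1}{\Th(\lit(\Gamma),\non p)\quad\Gamma,p\vdash\Delta}{\Gamma\vdash\Delta}
\qquad
\rul{\cut_2}{\Th(\lit(\Gamma),\non p)\quad\Gamma,p\vdash[B]}{\Gamma\vdash[B]}
\\[16pt]
\rul{\cut_3}{\Gamma\vdash[A]\quad\Gamma\vdash\non A,\Delta}{\Gamma\vdash\Delta}
\qquad
\rul{\cut_4}{\Gamma\vdash N\quad\Gamma,N\vdash\Delta}{\Gamma\vdash\Delta}
\qquad
\rul{\cut_5}{\Gamma\vdash N\quad\Gamma,N\vdash[B]}{\Gamma\vdash[B]}
\\[16pt]
\rul{\cut_6}{\Gamma\vdash N,\Delta\quad\Gamma,N\vdash\Delta}{\Gamma\vdash\Delta}
\qquad
\rul{\cut_7}{\Gamma\vdash A,\Delta\quad\Gamma\vdash\non A,\Delta}{\Gamma\vdash\Delta}
\\[16pt]
\rul{\cut_8}{\Gamma,l\vdash\Delta\quad\Gamma,\non l\vdash\Delta}{\Gamma\vdash\Delta}
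\qquad
\rul{\cut_9}{\Gamma,l_1,\dots,l_n\vdash\Delta\quad\Gamma,(\non{l_1}\orN\cdots\orN\non{l_n})\vdash\Delta}{\Gamma\vdash\Delta}
\end{array}
\]
A rule is \emph{admissible} if its conclusion is derivable whenever its premisses are derivable (or hold, in the case of a call).
\end{definition}

\section{Assumptions on the procedure}

\begin{definition}[Standing assumptions]
Throughout the paper, and as in~\cite{FL12}, procedures satisfy:
\begin{description}
\item[Weakening] $\Th(S)$ implies $\Th(S,S')$.
\item[Instantiation] $\Th(S)$ implies $\Th(S\{t/x\})$.
\item[Consistency] $\Th(S,p)$ and $\Th(S,\non p)$ together imply $\Th(S)$.
\end{description}
\end{definition}

The fourth assumption of~\cite{FL12}, Contraction, is built into the use of sets. Instantiation extends to simultaneous substitutions, by passing through fresh variables.

We write $S\Vdash p$ when $p\in S$ or $\Th(S,\non p)$. This relation is monotone in $S$, and in either calculus
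\begin{equation}\label{eq:atom}
\Gamma\vdash[p]\text{ is derivable if and only if }\lit(\Gamma)\Vdash p.
\end{equation}

\begin{lemma}[Removing consequences]\label{lem:remove}
Let $R$ be a finite set of positive literals such that $S\Vdash p$ for all $p\in R$. Then $\Th(S,R)$ implies $\Th(S)$, and $S,R\Vdash q$ implies $S\Vdash q$.
\end{lemma}
\begin{proof}
Each $p\in R\setminus S$ satisfies $\Th(S,\non p)$. By Weakening and Consistency we can remove these literals one at a time, so $\Th(S,R,X)$ implies $\Th(S,X)$ for any $X$. The first claim is the case $X=\emptyset$. The second is immediate if $q\in S\cup R$, and otherwise is the case $X=\{\non q\}$.
\end{proof}

Theorems 4--6 of~\cite{FL12} assert that the standing assumptions make all nine cuts admissible in \LK. They do not.

\begin{proposition}[Counterexample]\label{prop:false}
There is a procedure for which none of $\cut_3,\dots,\cut_9$ is admissible in \LK.
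\end{proposition}
\begin{proof}
First, the admissibility of any one of $\cut_3,\cut_4,\cut_6,\dots,\cut_9$ implies that of
\[
\rul{\rn{Split}}{\Gamma,p\vdash{}\qquad\Gamma,\non p\vdash{}}{\Gamma\vdash{}}.
\]
Indeed, from these premisses \rn{Store} gives $\Gamma\vdash\non p$ and $\Gamma\vdash p$, and \rn{Release} gives $\Gamma\vdash[\non p]$. Each of the six cuts then applies, with $\Delta$ empty, $A=N=\non p$, $l=l_1=p$ and $n=1$.

Take the signature $0,1,<$, with $s<t$ positive. Let $\Th(S)$ hold when no assignment of rationals to the variables satisfies $S$; the standing assumptions hold. Put
\[
p=(0<x),\qquad q=(x<1),\qquad \Gamma=\{\non{(p\orP q)}\}.
\]
We have $\Gamma,p\vdash[p]$ by \rn{Id}, and $\Gamma,\non p\vdash[q]$ because $\Th(\non p,\non q)$ holds. Rules $(\orP)$ and \rn{Select} then give both premisses of \rn{Split}.

However, $\lit(\Gamma)$ is empty, and $\Th(\emptyset)$, $\Th(\non p)$ and $\Th(\non q)$ all fail. So neither $\Gamma\vdash[p]$ nor $\Gamma\vdash[q]$ is derivable, and therefore neither is $\Gamma\vdash{}$. This refutes \rn{Split}. It also refutes $\cut_5$, with $N=\non p$ and $B=q$.
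\end{proof}

The gap in~\cite{FL12} is in the last reduction of $\cut_5$. The call above $\Gamma,N\vdash[p]$ is written there as $\Th(\lit(\Gamma),\non p)$, although it also contains $N$ when $N$ is a literal. For \rn{Split}, the missing assumption turns out to be the following.

\begin{definition}[Convexity]
The procedure $\Th$ is \emph{convex} if, for every finite set $S$ of positive literals and all $q_1,\dots,q_n$ with $n\geq1$,
\[
\Th(S,\non{q_1},\dots,\non{q_n})\quad\text{implies}\quad S\Vdash q_j\text{ for some }j.
\]
\end{definition}

Convexity is assumed only where we say so.

\section{Countermodels from the asynchronous phase}

\begin{definition}[Models and validity]
A \emph{model} is a set $M$ of positive literals such that, for every finite $S\subseteq M$,
\[
\Th(S)\text{ fails,}\qquad\text{and}\qquad S\Vdash p\text{ implies }p\in M.
\]
Truth in $M$ is defined for all formulae, open or closed, by induction on size. The literal $p$ is true if $p\in M$, and $\non p$ is true if $p\notin M$. Connectives have their Boolean meaning whatever their polarity, and quantifiers range over all terms, open or closed. Thus $\non A$ is true exactly when $A$ is false.

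A sequent $\Gamma\vdash\Delta$ is \emph{valid} if, for every model and every substitution $\sigma$, some member of $\Gamma\sigma$ is false or some member of $\Delta\sigma$ is true. A sequent $\Gamma\vdash[A]$ is valid if $\Gamma\vdash A$ is.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
Every sequent derivable in \LKo\ is valid. If $\Th$ is convex, so is every sequent derivable in \LK.
\end{lemma}
\begin{proof}
Once the brackets are ignored, the rules other than the two calls are classically sound rules, and they preserve validity. (For $(\forall)$, use the premiss with $\sigma$ modified to send $x$ to an arbitrary term.)

Suppose that a model $M$ and a substitution $\sigma$ falsify the conclusion of a call. Applying Instantiation to its premiss gives $\Th(S,\non{q_1},\dots,\non{q_n})$, with $S\subseteq M$ and no $q_j$ in $M$. Since $M$ is a model, $n\geq1$. Then $S\Vdash q_j$ for some $j$: in \LKo\ because $n=1$, and in \LK\ by convexity. Hence $q_j\in M$, a contradiction.
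\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
In a countable language, every valid unfocused sequent is derivable in \LKo, and hence in \LK.
\end{lemma}
\begin{proof}
A derivation in \LKo\ is also one in \LK, by Weakening at the calls. So we work in \LKo. Let $\Gamma\vdash\Delta$ be underivable; we build a model that falsifies it.

\medskip\noindent\emph{The construction.}
An unfocused sequent with a non-empty right-hand side is the conclusion of an asynchronous rule, with a fresh variable in the case of $(\forall)$. If the sequent is underivable, so is one of the premisses, and the right-hand side of that premiss has smaller total size. Repeating this step leads to an underivable sequent whose right-hand side is empty and whose context extends the initial one. Call such a finite sequence of sequents a \emph{run}.

List all the negative formulae of the language as $N_0,N_1,\dots$ Perform a run from $\Gamma\vdash\Delta$, ending in $\Gamma_0\vdash{}$. At step $i=0,1,\dots$, choose the least index $k$ not chosen before such that $\Gamma_i\vdash N_k$ is underivable, and perform a run from that sequent, ending in $\Gamma_{i+1}\vdash{}$. If there is no such $k$, put $\Gamma_{i+1}=\Gamma_i$. The contexts $\Gamma_i$ increase, and no sequent $\Gamma_i\vdash{}$ is derivable.

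Call $A$ \emph{marked} if some sequent of one of these runs has $A$ as a member of its right-hand side or $\non A$ as a member of its context. Then
\begin{equation}\label{eq:fair}
\text{if $N_k$ is not marked, then $\Gamma_i\vdash N_k$ is derivable for all large $i$.}
\end{equation}
Indeed, $k$ is never chosen, so each step $i$ at which this sequent is underivable uses up an index below $k$.

\medskip\noindent\emph{The model.}
Let $M=\{p\mid\Gamma_i^+\Vdash p\text{ for some }i\}$. Given a finite $R\subseteq M$, take $i$ such that $\Gamma_i^+\Vdash p$ for all $p\in R$. By Weakening and Lemma~\ref{lem:remove}, $R\Vdash q$ implies $\Gamma_i^+\Vdash q$, and so $q\in M$. Likewise $\Th(R)$ would imply $\Th(\Gamma_i^+)$, and \rn{Call_2} would derive $\Gamma_i\vdash{}$. So $M$ is a model.

\medskip\noindent\emph{Truth in the model.}
We show by induction on the size of $A$ that:
\begin{itemize}
\item[(a)] if $A$ is true, then $\Gamma_i\vdash[A]$ is derivable for all large $i$;
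\item[(b)] if $A$ is marked, then $A$ is false.
\end{itemize}

Let $A$ be positive. For a literal, (a) follows from~\eqref{eq:atom} and the definition of $M$. Otherwise it follows from the induction hypothesis by rule $(\andP)$, $(\orP)$ or $(\exists)$. For (b), a positive formula can leave the right-hand side only by \rn{Store}, so if $A$ is marked then $\non A\in\Gamma_i$ for all large $i$. Were $A$ true, (a) and \rn{Select} would derive some $\Gamma_i\vdash{}$.

Let $A$ be negative; we prove (b) first. If $\non p$ is marked, then $p$ belongs to some $\Gamma_i$, so $p\in M$. If a compound $A$ is marked, then it occurs on the right, because $\non A$ cannot belong to a context. The run in which it occurs decomposes it, and so marks one conjunct, both disjuncts, or an instance, according as the rule is $(\andN)$, $(\orN)$ or $(\forall)$. By the induction hypothesis, $A$ is false. For (a), a true $A$ is unmarked by (b), so \eqref{eq:fair} and \rn{Release} apply.

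\medskip
The members of $\Delta$ and the negations of the members of $\Gamma$ are marked. By (b), the model $M$ and the identity substitution falsify $\Gamma\vdash\Delta$.
\end{proof}

\section{Cut-elimination}

\begin{theorem}[$\cut_1$ and $\cut_2$]\label{th:one}
For every procedure, $\cut_1$ and $\cut_2$ are admissible in \LKo\ and in \LK.
\end{theorem}
\begin{proof}
In a derivation of the right premiss, every context has the form $\Gamma',p$ with $\Gamma\subseteq\Gamma'$, so that $\lit(\Gamma')\Vdash p$. Erase this copy of $p$ everywhere. The leaves remain derivable, by Lemma~\ref{lem:remove} and~\eqref{eq:atom}. The other inferences remain correct, since the formula of the context used by \rn{Select} is negative.
\end{proof}

\begin{theorem}[$\cut_3$, $\cut_4$, and $\cut_6$ to $\cut_9$]\label{th:main}
For every procedure, these six rules are admissible in \LKo. Each of them is admissible in \LK\ if and only if $\Th$ is convex.
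\end{theorem}
\begin{proof}
Work in \LKo, or in \LK\ with $\Th$ convex, and take derivations of the premisses. We may assume the language countable, by keeping only the symbols of these derivations and countably many further variables: restricting $\Th$ preserves its properties.

The premisses are valid by Lemma~\ref{lem:sound}. Each of the six rules preserves validity, because exactly one of a formula and its negation is true. The conclusion is unfocused, so it is derivable by Lemma~\ref{lem:complete}.

\medskip
Conversely, suppose that one of the six rules is admissible in \LK. Then so is \rn{Split}, as shown in the proof of Proposition~\ref{prop:false}. Assume $\Th(S,\non{q_1},\dots,\non{q_n})$, with $S$ positive and $n\geq1$, and put
\[
\Gamma=S,\ \non{(q_1\andP q_1)},\ \dots,\ \non{(q_n\andP q_n)}.
\]
Rule \rn{Call_2} derives $\Gamma,\non{q_1},\dots,\non{q_n}\vdash{}$. For each $j$, selecting $q_j\andP q_j$ derives $\Gamma,\non{q_1},\dots,\non{q_{j-1}},q_j\vdash{}$. Applying \rn{Split} to $q_n,\dots,q_1$ in turn shows that $\Gamma\vdash{}$ is derivable.

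If its derivation ends with \rn{Call_2}, then $\Th(S)$ holds, and so $S\Vdash q_1$. Otherwise it ends by selecting some $q_j\andP q_j$, and $S\Vdash q_j$ by~\eqref{eq:atom}.
\end{proof}

\begin{theorem}[$\cut_5$]\label{th:five}
For every procedure, $\cut_5$ is admissible in \LKo. It is admissible in \LK\ if and only if, for all finite sets $S$ of literals and all $p,q$,
\begin{equation}\label{eq:blind}
S,\non q\Vdash p\quad\text{implies}\quad S\Vdash p.
\end{equation}
Its instances in which $N$ is not a literal are admissible in \LK\ whenever $\Th$ is convex.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:blind} implies convexity: from $\Th(S,\non{q_1},\dots,\non{q_n})$ we get $S,\non{q_2},\dots,\non{q_n}\Vdash q_1$, and then $S\Vdash q_1$. So $\cut_4$ is admissible in all three situations where we claim $\cut_5$.

We argue by induction on the size of $B$, looking at the last rule deriving $\Gamma,N\vdash[B]$.
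\begin{itemize}
\item If $B$ is positive and compound, apply the induction hypothesis to the premisses of that rule, and then the same rule.
\item If $B$ is negative, the premiss is $\Gamma,N\vdash B$. Apply $\cut_4$, and then \rn{Release}.
\item If $B=p$, then $\lit(\Gamma,N)\Vdash p$, and by~\eqref{eq:atom} we need $\lit(\Gamma)\Vdash p$. In \LKo, or when $N$ is not a literal, the two sets are equal. Otherwise use~\eqref{eq:blind}.
\end{itemize}

Conversely, suppose that $\cut_5$ is admissible in \LK\ and that $S,\non q\Vdash p$. Put $\Gamma=S,\non{(q\andP q)}$. Selecting $q\andP q$ derives $\Gamma,q\vdash{}$, and \rn{Store} gives $\Gamma\vdash\non q$. Also $\Gamma,\non q\vdash[p]$ is derivable by~\eqref{eq:atom}. Hence so is $\Gamma\vdash[p]$, which means that $S\Vdash p$.
\end{proof}

\section{Conclusion}

The statement of~\cite{FL12} cannot be proved as it stands. Theorems~\ref{th:one}--\ref{th:five} prove each of its nine rules for exactly those procedures for which the rule is admissible in \LK, and prove all nine, with no additional assumption, in \LKo. When the ordinary cut $\cut_7$ is admissible in \LK, the two calculi derive the same unfocused sequents, namely the valid ones. As an example, the procedure that only detects complementary literals is convex. It violates~\eqref{eq:blind}, as we see by taking $S=\{q\}$ and $p\neq q$.

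Passing only positive literals to the procedure is an idea of Farooque and Graham-Lengrand~\cite{FGL13}, the closest earlier work. They prove cut-elimination syntactically for such a system, and observe that the polarity of literals affects provability modulo a theory. Their system also polarises literals during proof-search, which we do not treat. We know of no earlier statement of the criteria in Theorems~\ref{th:main} and~\ref{th:five}. Theorem~\ref{th:one} is correct in~\cite{FL12}, and our proof of it condenses theirs. Convexity adapts the notion of Nelson and Oppen~\cite{NO79} from equalities to positive literals, and $q\andP q$ is a delay in the style of~\cite{LM09}.

Obtaining cut-admissibility from soundness and cut-free completeness is a classical method, associated with Hintikka~\cite{Hin55} and Sch\"utte~\cite{Sch56}, and our $M$ is a least Herbrand model in the style of~\cite{vEK76}. Semantic arguments are also known for focused systems. Bastenhof~\cite{Bas11} uses phase models, a technique developed for cut-elimination by Okada~\cite{Oka02}, and Basaldella and Terui~\cite{BT10} construct countermodels in ludics.

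The simplification here is that the construction in Lemma~\ref{lem:complete} never enters a synchronous phase. It tests every negative formula of the language, as in a Lindenbaum construction, so that by~\eqref{eq:fair} any true negative formula reached by a focus can eventually be released. Two truth values then suffice, in place of the closed sets of contexts of a phase model. The syntactic proofs~\cite{FL12,FGL13,LM23,Sim14} reduce several mutually dependent cuts by a nested induction; here that is replaced by one induction on a formula. Nor do we use the weakening, contraction, instantiation and invertibility lemmas for derivations on which~\cite{FL12} relies. For unfocused sequents of \LKo, or of \LK\ with $\Th$ convex, they follow in the same way as Theorem~\ref{th:main}, since these operations preserve validity. The price is that the argument is non-constructive: it proves admissibility, but gives no cut-reduction rules.

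\end{document}
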